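# What a perfect fit reveals in Preference Learning and Segmentation

Claude

*Autonomous unpublished manuscript*

The *Preference Learning and Segmentation* (PLS) problem [2] asks for $K$ additive models such that each anonymous comparison is explained by at least one of them. We study what such a fit implies about the Decision-Makers (DMs). Suppose that $K$ monotone additive models strictly explain every comparison that a monotone additive DM makes with a margin above $\delta$. If her marginal values are continuous on intervals, we prove that, outside at most $K$ criteria, her value function is within $\delta$ of a nonnegative combination of the fitted models. On arbitrary scales the bound is $\delta+Kh$, where $h$ is her largest gap in marginal value. All three constants are optimal. This is a stable form of Harsanyi's aggregation theorem that needs no lotteries.

We then consider $P$ uniformly drawn, noise-free observations from $K$ generic piecewise linear DMs, fitted by $K$ models with the same breakpoints. With comparisons on more than $K$ criteria, perfect fits need only enclose the DMs, and the worst one does so with an error of order $P^{-1/K}$, up to a logarithmic factor. With choices among at least three alternatives, on at least three criteria, every perfect fit recovers each DM with error $O(\log P/P)$.

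## 1. Introduction and motivation

Additive value models are used in Multiple Criteria Decision Analysis (MCDA) largely because they can be read: each marginal value function shows how a criterion matters to the DM. Auriau, Belahcène, Malherbe and Mousseau [2] learn several such models from the pooled comparisons of unidentified DMs. A comparison is counted as explained as soon as one model agrees with it. The models are then read as market segments, for instance car buyers driven by price and pollution, or by speed.

This reading requires a link between explaining a DM and resembling her. The following examples show that the link can be weak.

**Example 1 (One segment per criterion):** With $n$ criteria, take $n$ models, each strictly increasing in a different criterion and ignoring the others. A strictly preferred alternative is better on some criterion. These models therefore explain every monotone population, and reveal nothing about it.

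**Example 2 (One customer, two segments):** A single customer values cars by $u=v^1+v^2$, where $v^1$ collects the cost criteria and $v^2$ the performance criteria. The two models explain all her comparisons, although nobody has either preference.

**Example 3 (An invisible criterion):** In Example 2, suppose that price is the only cost criterion. Replace $v^1$ by any strictly monotone function of price with the same orientation. The fit remains perfect, so it says nothing about the shape of this marginal value.

A fit can thus hide criteria, and it can replace a DM by models of which she is a mixture. Our main result is that, for continuous DMs on interval scales, nothing else can happen when all comparisons are explained. In detail:

- $K$ models hide at most $K$ criteria. On the others, the DM is a nonnegative combination of the models, up to an error no larger than the largest unexplained margin (Theorem 3.1). The fitted marginals may be arbitrary bounded nondecreasing functions, and the bound does not depend on $n$.
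- For $K<n$ generic piecewise linear DMs and uniform noise-free comparisons, the worst perfect fit by $K$ models of the same class approaches such an enclosure at rate $P^{-1/K}$, up to a logarithm (Theorem 4.2).
- Under the same sampling, and for generic DMs on $n\ge3$ criteria, choices among three or more alternatives identify the individual DMs at rate $\log P/P$ (Theorem 5.1).

Section 2 discusses earlier work. Section 3 proves the main theorem and its optimality. Sections 4 and 5 treat finite sets of comparisons and of choices, and Section 6 concludes.

## 2. Related Work and Previous Research

### 2.1. Additive models and their identification

On rich enough scales, a single additive representation is unique up to a positive affine transformation [13]. The UTA method [12] fits a piecewise linear one. Its extension PLS is introduced in [2], with NP-completeness results and two algorithms, but without a recovery guarantee.

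Auriau et al. [3] identify two UTA models from adaptive indifference queries that both DMs answer anonymously. We consider passive data, any $K$, and only the information retained by the PLS objective. That triples can be more informative than pairs is known for mixtures of logit models [9]. Section 5 gives a quantitative counterpart for PLS.

### 2.2. Pareto aggregation

The rule "some model agrees" defines a justifiable preference [14]. By contraposition, the fitted models explain a DM exactly when she respects their Pareto order.

Over lotteries, Harsanyi's theorem [11] then makes her utility a combination of theirs, and a set of utilities is determined only up to its closed convex cone [10]. The closest result to ours is Nascimento's stability theorem [17]: over lotteries, a Pareto condition with slack $\delta$ gives linear aggregation up to a function of oscillation at most $\delta$.

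These arguments use the convexity of the set of utility vectors. Versions without lotteries obtain convexity from nonatomic probabilities [15], or impose richness conditions on the attainable outcomes [7, 16]. Neither is available for arbitrary fitted models, and Example 3 shows that the conclusion itself fails. Theorem 3.1 recovers the bound $\delta$ for continuous DMs without these assumptions, at the cost of $K$ criteria.

### 2.3. Sums of nonconvex sets

The vectors of values attained by additive models form a Minkowski sum, with one summand per criterion. The Shapley–Folkman lemma [21] bounds the associated duality gap by the nonconvexity of a few summands [1, 6, 22]. That error term remains when the fit is perfect and the scales are continuous, whereas ours vanishes.

Banakh, Jabłońska and Jabłoński [5] prove that $d$ continua in $\mathbb R^d$ with linearly independent chords have a sum with nonempty interior. Together with Rado's transversal theorem [20], this yields some linear relation outside $K$ criteria when all models are continuous and $\delta=0$. Our proof takes a different route, which also gives the signs of the coefficients and the optimal error bound.

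## 3. What a perfect fit implies

### 3.1. Problem setting

Let $\mathcal N=\{1,\dots,n\}$ and $X=\prod_i X_i$, with nonempty scales $X_i\subseteq\mathbb R$. An *additive model* is a function $u(x)=\sum_i u_i(x_i)$ with bounded nondecreasing marginals.

A tuple $v=(v^1,\dots,v^K)$ of models *explains* $(x,y)$ if $v^k(x)>v^k(y)$ for some $k$. The pair is thus unexplained when $v(x)\le v(y)$ coordinatewise. This strict convention is that of [2, Section 3.3]. Proposition 3.5 treats the weak inequalities of the mixed integer formulation.

For an additive function $f$, not necessarily monotone, and $R\subseteq\mathcal N$, write

$$\|f\|_R=\sum_{i\in R}\operatorname{osc}f_i,\qquad \operatorname{osc}f_i=\sup f_i-\inf f_i,\qquad \|f\|=\|f\|_{\mathcal N}.$$

This is the supremum of $f(x)-f(y)$ over pairs that differ only on $R$.

The *gap* $h(u)$ is the supremum, over all criteria $i$, of the lengths of open subintervals of $[\inf u_i,\sup u_i]$ containing no value of $u_i$. It is zero for continuous marginals on intervals. On finite scales it is the largest increment between consecutive levels.

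### 3.2. At most K criteria can be hidden

If $\|u-\lambda\cdot v\|\le\delta$ for some $\lambda\ge0$, then $v$ clearly explains every pair with $u(x)-u(y)>\delta$. The converse holds outside $K$ criteria, up to the gaps in the scales.

**Theorem 3.1.** *Let $u,v^1,\dots,v^K$ be additive models and $\delta\ge0$. Suppose that $v$ explains every pair in $X$ with $u(x)-u(y)>\delta$. Then there are $S\subseteq\mathcal N$ with $|S|\le K$ and $\lambda\in\mathbb R_+^K$ such that*

$$\|u-\lambda\cdot v\|_{\mathcal N\setminus S}\le\delta+K\,h(u).$$

Over lotteries, one would apply the minimax theorem. We replace it by the following lemma. Let $\Theta$ be the simplex of vectors $\theta=(\theta_0,\dots,\theta_K)\ge0$ with sum 1.

**Lemma 3.2.** *For each $i$, let $G_i\subset\mathbb R$ be finite and nonempty. Let $f_i:[\min G_i,\max G_i]\to\mathbb R^{K+1}$ be continuous, and affine between consecutive points of $G_i$. Put $f(x)=\sum_i f_i(x_i)$, and let $q\in\mathbb R^{K+1}$ satisfy*

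$$\|\theta\cdot f\|_{\mathcal N\setminus S}>\theta\cdot q\qquad\text{for all }\theta\in\Theta\text{ and all }|S|\le K. \tag{1}$$

*Then there are $x,y$ with $f^k(x)-f^k(y)>q_k$ for $k=0,\dots,K$. Moreover, $x_i\in G_i$ for all $i$, and $y_i\in G_i$ for all but at most $K$ criteria.*

The idea is to let each criterion propose its best pair of levels for the weights $\theta$. This proposal jumps as $\theta$ varies, so we shrink it to a tie near the jumps. We arrange that at most $K$ criteria are shrunk at any $\theta$, using the shifted grids familiar from Kolmogorov's superposition theorem [19]. The last step uses Nash's fixed-point map [18].

*Proof.* By compactness, the two sides of (1) always differ by at least some $\gamma>0$.

*Grids.* Use $(\theta_1,\dots,\theta_K)\in\mathbb R^K$ as coordinates on $\Theta$. For $\eta>0$, the *walls* of criterion $i$ are the hyperplanes

$$\theta_k=\eta\,(j+i/n),\qquad j\in\mathbb Z,\quad 1\le k\le K.$$

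They cut $\mathbb R^K$ into open cubes of side $\eta$. Take $\eta$ so small that, for every $i$, all $\theta,\theta'\in\Theta$ in a common cube, and all levels $s,s'$,

$$|(\theta-\theta')\cdot(f_i(s)-f_i(s'))|\le\gamma/(4n). \tag{2}$$

Define

$$\varphi_i(\theta)=\min\Big\{1,\ \frac{2n}{\eta}\operatorname{dist}(\theta,\text{walls of }i)\Big\},\qquad S(\theta)=\{i:\varphi_i(\theta)<1\}.$$

Parallel walls of different criteria are at least $\eta/n$ apart. Each of the $K$ directions therefore contributes at most one criterion to $S(\theta)$, and $|S(\theta)|\le K$.

*Proposals.* For each cube $Q$ of criterion $i$ that meets $\Theta$, fix $\theta^Q\in Q\cap\Theta$. Fix also a maximizer $a\in G_i$ and a minimizer $b\in G_i$ of $\theta^Q\cdot f_i$. For $\theta\in Q\cap\Theta$, set

$$x_i(\theta)=a,\qquad y_i(\theta)=a+\varphi_i(\theta)(b-a).$$

On the walls of $i$, set $x_i(\theta)=y_i(\theta)=\min G_i$.

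The vector $z_i(\theta)=f_i(x_i(\theta))-f_i(y_i(\theta))$ is continuous in each cube. Since $f_i$ is Lipschitz, its norm is at most a constant times $\varphi_i(\theta)$. It is therefore continuous on all of $\Theta$.

By (2), $\theta\cdot z_i(\theta)\ge-\gamma/(4n)$ for every $i$, and

$$\theta\cdot z_i(\theta)\ge\operatorname{osc}(\theta\cdot f_i)-\gamma/(2n)\qquad\text{for }i\notin S(\theta).$$

Hence the continuous map $Z(\theta)=\sum_i z_i(\theta)-q$ satisfies $\theta\cdot Z(\theta)\ge\gamma/2$ on $\Theta$.

*Fixed point.* Let $g_k(\theta)=\max\{0,\ \theta\cdot Z(\theta)-Z_k(\theta)\}$. By Brouwer's theorem, the map

$$\theta\mapsto\frac{\theta+g(\theta)}{1+\sum_kg_k(\theta)}$$

has a fixed point in $\Theta$, at which $g=\theta\sum_kg_k$. If $g\ne0$, then $Z_k<\theta\cdot Z$ whenever $\theta_k>0$. This is impossible, since $\theta\cdot Z$ is an average of these numbers. Thus $Z_k\ge\theta\cdot Z>0$ for all $k$, and $x(\theta),y(\theta)$ are as required. □

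*Proof of Theorem 3.1.* Write $h=h(u)$.

*Finite scales.* Extend all marginals by linear interpolation. This changes none of the quantities $\|u-\lambda\cdot v\|_R$. Put $M=\delta+Kh$, and suppose that $\|u-\lambda\cdot v\|_{\mathcal N\setminus S}>M$ for all admissible $S$ and $\lambda$.

Choose $s>0$ smaller than every positive difference $v^k(x)-v^k(y)$ with $x,y\in X$. Take

$$f=(u,-v^1,\dots,-v^K),\qquad q=(M,-s,\dots,-s).$$

If $\theta_0>0$, the left side of (1) exceeds $\theta_0M\ge\theta\cdot q$. If $\theta_0=0$, the right side is negative. Lemma 3.2 therefore gives $x\in X$ and $y$ with

$$u(x)-u(y)>M,\qquad v^k(x)-v^k(y)<s\quad\text{for all }k.$$

At most $K$ coordinates of $y$ are off their scales. Round them up to obtain $y'\in X$. This increases $u$ by at most $Kh$ and decreases no $v^k$. Hence $u(x)-u(y')>\delta$ and, by the choice of $s$, $v(x)\le v(y')$. This contradicts the hypothesis.

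*Arbitrary scales.* Fix $0<\eta<1$. Choose finite sets $G_i\subseteq X_i$ whose images under $(u_i,v_i^1,\dots,v_i^K)$ are fine nets of the full, bounded images. For fine enough nets:

- consecutive values of $u_i$ on $G_i$ differ by at most $h+\eta$;
- every linear combination of $u_i,v_i^1,\dots,v_i^K$ keeps at least a fraction $1-\eta$ of its oscillation on $G_i$.

The second point holds because oscillation is a norm on this finite-dimensional span modulo constants. The finite case now gives $S$ and $\lambda$ with

$$\|u-\lambda\cdot v\|_{\mathcal N\setminus S}\le\frac{\delta+K(h+\eta)}{1-\eta}.$$

Let $\eta\to0$. There are finitely many sets $S$. For each of them the infimum over $\lambda\ge0$ is attained, since a finitely generated cone in a finite-dimensional normed space is closed. □

### 3.3. Optimality and consequences

**Proposition 3.3.** *For every $K$, none of the following can be lowered in Theorem 3.1: the number $K$ of exceptional criteria, the coefficient $1$ of $\delta$, and the coefficient $K$ of $h(u)$.*

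*Proof.* On $[0,1]^{K+1}$, with $0\le\delta<1/2$, take

$$v^k(x)=x_k,\qquad u(x)=\sum_{k\le K}\min(2x_k,1)+\delta x_{K+1}.$$

The hypothesis holds and $h(u)=0$. Whatever $\lambda$ is, criterion $K+1$ contributes $\delta$ to the distance. Every other criterion contributes at least $1/2$, as one sees by comparing the value at $1/2$ with the mean of the values at $0$ and $1$. The least distance is thus exactly $\delta$, and it is at least $1/2$ when $|S|<K$.

For the last claim, take $K$ blocks of $2m$ binary criteria. Let $u$ give weight 1 to every criterion, so that $h(u)=1$. Let $v^k$ vanish outside block $k$, and give weight $m+1$ to half of this block and $m+2$ to the other half.

If $u(x)>u(y)$, then $x$ has more ones than $y$ in some block $k$, and $v^k(x)-v^k(y)\ge(m+1)-m>0$. So $\delta=0$ is admissible. Within each block, pair the criteria of unequal weights. Each pair contributes

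$$|1-\lambda_k(m+1)|+|1-\lambda_k(m+2)|\ge\frac1{m+2}.$$

The set $S$ meets at most $K$ of the $Km$ pairs. The distance is therefore at least $K(m-1)/(m+2)$, which tends to $K$. □

For a population, the theorem bounds the heterogeneity that $K$ segments can absorb.

**Corollary 3.4.** *Let the scales be intervals. Suppose that $v$ explains all strict comparisons of every member of a family $\mathcal U$ of continuous additive models. Then, outside a single set of at most $K$ criteria, all members of $\mathcal U$ lie in the linear span of $v^1,\dots,v^K$, up to constants.*

*Proof.* Otherwise, for each $|S|\le K$, choose $u^S\in\mathcal U$ that is not in this span outside $S$. For each fixed $S$, the coefficient vectors $(a_T)$ such that $\sum_Ta_Tu^T$ is in the span outside $S$ form a proper subspace. Some positive vector avoids these finitely many subspaces. The resulting model is continuous, and each of its strict comparisons is made by some $u^T$, hence explained. This contradicts Theorem 3.1. □

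The lemma also interprets the estimation errors $\sigma^{(j)}$ minimized in [2].

**Proposition 3.5.** *Let all models be continuous and piecewise linear on compact intervals, and let $u$ depend on more than $K$ criteria. Suppose that $\min_k(v^k(y)-v^k(x))\le\sigma$ whenever $u(x)>u(y)$. Then $\|a u-\bar v\|_{\mathcal N\setminus S}\le\sigma$ for some $a\ge0$, some convex combination $\bar v$ of the $v^k$, and some $|S|\le K$.*

*Proof.* For $f=(u,-v)$ and $q=(0,\sigma,\dots,\sigma)$, the conclusion of Lemma 3.2 fails. So $\|\theta\cdot f\|_{\mathcal N\setminus S}\le(1-\theta_0)\sigma$ for some $\theta$ and $S$. The assumption on $u$ excludes $\theta_0=1$. Divide by $1-\theta_0$. □

## 4. Learning from finitely many comparisons

### 4.1. From ExplainedPairs to marginal values

We now follow the noise-free synthetic design of [2]. The scales are $[0,L]$, cut into $L$ unit *pieces*. Marginals are continuous, vanish at 0, and have a slope $u_c\ge0$ on each piece $c$. A *UTA model* also satisfies $\sum_cu_c=1$. We write $v_c=(v_c^1,\dots,v_c^K)$.

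For independent uniform alternatives $x,y$, let

$$e(u,v)=\Pr[u(x)>u(y)\text{ and }v(x)\le v(y)].$$

If $u$ has positive slopes, $1-2e(u,v)$ is the expected *ExplainedPairs* score, in its strict version, on the comparisons of $u$. The next bound needs no genericity assumption.

**Proposition 4.1.** *Let $u,v^1,\dots,v^K$ be as above, with $\sum_cu_c\le1$. There are a set $S$ of at most $K$ criteria, depending only on $v$, and $\lambda\ge0$ such that*

$$|u_c-\lambda\cdot v_c|\le512\,nL^3\,\big(13L^2e(u,v)\big)^{1/K}$$

*for every piece of every criterion outside $S$, and for one piece of each criterion in $S$.*

*Proof.* *A basis.* We use a maximum-volume basis, as for barycentric spanners [4]. Consider sets $B$ of pieces from distinct criteria whose vectors $v_b$ are linearly independent. Choose one of maximum size $r\le K$ and, subject to this, of maximum $r$-dimensional volume. Let $S$ be its set of criteria, $V_B$ the matrix with columns $v_b$, and $u_B=(u_b)_{b\in B}$.

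For a piece $c$ outside $S$, maximality gives $v_c=V_B\alpha_c$ with $|\alpha_c|_\infty\le1$. Put $\rho_c=u_c-u_B\cdot\alpha_c$. By linear programming duality,

$$\beta:=\max\{u_B\cdot d:\ V_Bd\le0,\ |d|_\infty\le1\}=\min_{\lambda\ge0}\sum_{b\in B}|u_b-\lambda\cdot v_b|.$$

Fix optimal $d$ and $\lambda$. Let $\gamma\le1$ be the largest of $\beta$ and the numbers $|\rho_c|$. Since

$$u_c-\lambda\cdot v_c=\rho_c+\sum_b\alpha_{cb}(u_b-\lambda\cdot v_b),$$

all the residuals in the statement are at most $2\gamma$. It remains to bound $e(u,v)$ from below when $\gamma>0$.

*Coordinates for a comparison.* For $i\notin S$, let $A_i$ and $\rho_i$ be the piecewise linear functions with slopes $\alpha_c$ and $\rho_c$. For $R\subseteq\mathcal N\setminus S$, put

$$a_R=\sum_{i\in R}\big(A_i(x_i)-A_i(y_i)\big),\qquad \rho_R=\sum_{i\in R}\big(\rho_i(x_i)-\rho_i(y_i)\big).$$

Suppose that, for every $b\in B$, the relevant coordinates of $x$ and $y$ both lie in $b$, with difference $z_b$. With $w=z+a_{\mathcal N\setminus S}$, we then have

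$$v(x)-v(y)=V_Bw,\qquad u(x)-u(y)=u_B\cdot w+\rho_{\mathcal N\setminus S}. \tag{3}$$

The vector $\sum_{i\in R}A_i(x_i)$ lies in a cube of side $nL$. Partition this cube into $(4nL)^r$ cubes of side $1/4$. Two independent copies fall in the same one with probability at least $(4nL)^{-r}$. By symmetry between $x$ and $y$,

$$\Pr\big[|a_R|_\infty\le1/4,\ \rho_R\ge0\big]\ge\tfrac12(4nL)^{-r}. \tag{4}$$

*Unexplained comparisons.* We distinguish two cases.

- If $\gamma=\beta$, require the event in (4) with $R=\mathcal N\setminus S$. Put $W=d/4-[0,\gamma/8]^B$.
- If $\gamma=|\rho_c|$ for a piece $c$ of criterion $j$, require that event with $R=\mathcal N\setminus(S\cup\{j\})$. Require also $x_j,y_j\in c$ and $\operatorname{sign}(\rho_c)(x_j-y_j)\in[1/4,1/2]$, an independent event of probability $5/(32L^2)$. Put $W=-[0,\gamma/8]^B$.

In both cases, (3) shows that $w\in W$ implies $v(x)\le v(y)$ and $u(x)-u(y)\ge\gamma/8$. Here we use $V_B\ge0$ and $\sum_bu_b\le1$.

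Given the coordinates outside $S$, the condition $w\in W$ restricts each $z_b$ to an interval of length $\gamma/8$ inside $[-7/8,7/8]$. The event that both coordinates lie in $b$ and differ by $z_b$ has density $(1-|z_b|)/L^2\ge1/(8L^2)$ there. Therefore

$$e(u,v)\ge\frac5{64L^2}\,(4nL)^{-r}\Big(\frac{\gamma}{64L^2}\Big)^r\ge\frac1{13L^2}\Big(\frac{\gamma}{256\,nL^3}\Big)^K.\qquad\square$$

### 4.2. The exponent is 1/K

UTA models $u^1,\dots,u^K$ are *in general position* if all slopes are positive and any $K$ vectors $u_c=(u_c^1,\dots,u_c^K)$ from distinct criteria are linearly independent. This holds almost surely for uniformly drawn models.

A random comparison is obtained by drawing a DM and a pair uniformly, and orienting the pair according to that DM. A *perfect fit* is a $K$-tuple of UTA models that explains the whole learning set. Define

$$e(v)=\max_te(u^t,v),\qquad D(v)=\max_t\min_{\lambda\ge0}\|u^t-\lambda\cdot v\|.$$

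From now on, $C$ and the constants in $O(\cdot)$ may depend on $n,L,K$, the true models and the confidence parameter $p$. They never depend on $v$ or $P$.

**Theorem 4.2.** *Let $K<n$ and let $u^1,\dots,u^K$ be in general position.*

*(i) Every $K$-tuple $v$ of UTA models satisfies $D(v)\le C\,e(v)^{1/K}$. In particular, $v$ explains all strict comparisons of the DMs if and only if its convex hull contains every $u^t$.*

*(ii) Let $0<p<1$. For $P\ge2$ independent random comparisons, with probability at least $1-p$,*

$$\frac1C\,P^{-1/K}\ \le\ \sup_{v\text{ perfect fit}}D(v)\ \le\ C\Big(\frac{\log P}{P}\Big)^{1/K}.$$

*Proof.* *(i)* A *cell* $\tau$ consists of one piece per criterion. Both alternatives lie in a given cell with probability $L^{-2n}$. Apply Proposition 4.1 inside this cell, with $L=1$, to each DM. This gives a nonnegative $K\times K$ matrix $\Lambda_\tau$ with

$$\Lambda_\tau v_c=u_c+O(\eta)\quad\text{for all }c\in\tau,\qquad\text{where }\eta=e(v)^{1/K}.$$

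Since $D(v)\le1$, we may assume that $\eta$ is small. Fix a cell $\tau_0$. Every piece $c$ belongs to a cell $\tau$ that differs from $\tau_0$ on at most one criterion. As $n>K$, the two cells share a set $B$ of $K$ pieces.

Let $U_B$ be the matrix with columns $u_b$, which is invertible by general position. Both $\Lambda_\tau V_B$ and $\Lambda_{\tau_0}V_B$ equal $U_B+O(\eta)$. Their factors are thus invertible, and

$$\Lambda_{\tau_0}\Lambda_\tau^{-1}=(\Lambda_{\tau_0}V_B)(\Lambda_\tau V_B)^{-1}=I+O(\eta).$$

Hence $\Lambda_{\tau_0}v_c=u_c+O(\eta)$ for every piece, which proves the inequality. If $e(v)=0$, then $u^t=\lambda\cdot v$ with $\lambda\ge0$, and normalization gives $\sum_k\lambda_k=1$. The converse is immediate.

*(ii), upper bound.* We use the following bound from [8]. Suppose that a well-behaved family of sets, such as our semialgebraic one, induces at most $\Pi(m)$ subsets on any $m$ points. For $P\ge8/\varepsilon$, the probability that some member of measure above $\varepsilon$ misses $P$ independent points is at most $2\,\Pi(2P)\,2^{-\varepsilon P/2}$.

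Apply this to the sets of unexplained pairs. Each $v^k(x)-v^k(y)$ is linear in $nL$ slopes, so Sauer's lemma gives $\Pi(m)\le(m+1)^{nLK}$. The unexplained set has measure at least $2e(v)/K$. With probability at least $1-p/2$, every perfect fit therefore has $e(v)=O(\log P/P)$. Now use (i).

*(ii), lower bound.* Let $\bar u$ be the mean of the $u^t$. Fix $a>0$ so small that the models

$$w^k=u^k+a(u^k-\bar u)$$

have positive slopes. Their mean is $\bar u$, so $u^t=(w^t+a\bar u)/(1+a)=\mu_t\cdot w$, where $\mu_t$ has positive entries with sum 1.

Choose a piecewise linear additive function $g$ whose slopes sum to zero and which is outside the span of the $u^t$. It exists because the zero-sum space has dimension $nL-1\ge K$ and meets that span in dimension $K-1$. For small $s\in(0,1]$, the functions $v^k=w^k+sg$ are UTA models, and

$$u^t=\mu_t\cdot v-sg. \tag{5}$$

Suppose that $u^t(x)>u^t(y)$ and $v(x)\le v(y)$. By (5), $\mu_t\cdot(v(x)-v(y))>-s\|g\|$. All terms of this scalar product are nonpositive, so $v(x)-v(y)=O(s)$. Using (5) again, $u^{t'}(x)-u^{t'}(y)=O(s)$ for every $t'$.

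The random vector $(u^1(x),\dots,u^K(x))$ has a bounded density. Indeed, given the cell and the last $n-K$ coordinates, it is an invertible affine image of a uniform cube, and there are finitely many possible linear parts. Hence $e(v)=O(s^K)$. Take $s$ to be a small constant multiple of $P^{-1/K}$. By a union bound, $v$ is a perfect fit with probability at least $1-p/2$.

Finally, for any $\lambda$, put $\nu=\mu_t-\lambda$. In the linearly independent family $(w^1,\dots,w^K,g)$, the function $u^t-\lambda\cdot v$ has coordinates $\big(\nu,\ s(\sum_k\nu_k-1)\big)$. Either $|\nu|_1>1/2$, or the last coordinate has absolute value at least $s/2$. Equivalence of norms gives $D(v)\ge s/C$. □

For $K\ge2$, the models $w^k$ exaggerate the differences between the DMs, yet they fit every learning set perfectly. The lower bound concerns the PLS objective, which ranks all perfect fits equally. It does not rule out faster estimators that use other features of the data.

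## 5. Learning from choices

PLS also accepts choices, by requiring one model to explain all the comparisons derived from a choice [2, Section 5.2]. This changes both what is identified and how fast.

Fix $m\ge3$; constants may now depend on $m$. A random choice is made by a uniformly drawn DM among $m$ independent uniform alternatives. It is explained if some $v^k$ ranks the chosen alternative strictly first.

**Theorem 5.1.** *Let $n\ge3$ and $K\ge1$. Let $u^1,\dots,u^K$ be UTA models with positive slopes, no two of which are proportional on any $n-1$ pieces from distinct criteria. For $P\ge2$ independent random choices, with probability at least $1-p$, every perfect fit can be ordered so that*

$$\max_t\|u^t-v^t\|\le C\,\frac{\log P}{P}.$$

The assumption on the DMs holds almost surely, and $K$ may exceed $n$.

*Proof.* Let $\varepsilon$ be the probability that $v$ fails to explain a random choice. On $2P$ choices there are at most $(2Pm+1)^{nLK}$ patterns of explanation. As above, with probability at least $1-p$, every perfect fit has $\varepsilon=O(\log P/P)$. It suffices to bound the distance by $O(\varepsilon)$. Since the distance is at most 2, we may assume that $\varepsilon$ is small.

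*One DM in one cell.* Identify the cell with $[0,1]^n$ and the models with their slope vectors. Let $\hat u$ be the unit vector of the DM. For each fitted model that is nonzero on the cell, let $\hat v^k$ be its unit vector, $r^k$ the component of $\hat v^k$ orthogonal to $\hat u$, and $s_k=|r^k|$. Models that vanish on the cell explain no choice there, and we give them $s_k=1$. Order the models so that $s_1\le s_2\le\cdots$, with $s_2=1$ if $K=1$. We claim that

$$s_1s_2=O(\varepsilon). \tag{6}$$

A random direction and a union bound give a unit vector $d\perp\hat u$ with $|r^k\cdot d|\ge\kappa s_k$ for all nonzero models, where $\kappa\in(0,1]$ depends only on $n$ and $K$. If the first model is nonzero, choose the sign of $d$ so that $r^1\cdot d\le0$.

Consider menus containing $x\in[1/4,3/4]^n$ and alternatives $y,z$ with

$$x-y=\tfrac18(d+\xi)+\alpha\hat u,\qquad x-z=-\tfrac18(d+\xi')+\alpha'\hat u.$$

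Here $\xi,\xi'\perp\hat u$ have length at most $\kappa/2$, while $0<\alpha<\kappa s_1/16$ and $0<\alpha'<\kappa s_2/16$. Both displacements have length at most $1/4$, so $y$ and $z$ lie in the cell. Place the other $m-3$ alternatives in $[0,1/4)^n$. These menus have probability at least $s_1s_2/C$, and the DM chooses $x$ in each.

If $r^k\cdot d\le0$, then

$$\hat v^k\cdot(x-y)\le-\kappa s_k/16+\alpha\le0.$$

Otherwise $k\ge2$, and likewise $\hat v^k\cdot(x-z)\le0$. No model explains the choice, which proves (6).

*All DMs in one cell.* By (6), each DM has a nonzero fitted model at an angle $O(\sqrt\varepsilon)$. The DMs have distinct directions, so for small $\varepsilon$ this matches the $K$ DMs with the $K$ models. Consequently $s_2\ge1/C$ for each DM, and (6) improves to $s_1=O(\varepsilon)$. In each cell $\tau$, the model matched with DM $t$ thus has slopes

$$\ell_{\tau,t}\,\big(u_c^t+O(\varepsilon)\big),\qquad c\in\tau,$$

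for some $\ell_{\tau,t}>0$.

*All cells.* Fix a cell $\tau_0$, and let $\tau$ differ from it on one criterion. No two DMs are proportional on the $n-1$ shared pieces. For small $\varepsilon$ the two matchings therefore coincide, and $\ell_{\tau,t}/\ell_{\tau_0,t}=1+O(\varepsilon)$.

After reordering, $v_c^t=\ell_{\tau_0,t}(u_c^t+O(\varepsilon))$ on every piece. Summing over the pieces gives $\ell_{\tau_0,t}=1+O(\varepsilon)$, and hence $\|u^t-v^t\|=O(\varepsilon)$. □

## 6. Conclusion

When $K$ additive models strictly explain all comparisons of a continuous additive DM on interval scales, she is a nonnegative combination of them outside at most $K$ criteria. This statement is stable, with optimal constants, under unexplained margins and discrete scales.

Segments fitted to comparisons should therefore be read as enclosing the DMs, and need not describe any of them. In the generic, uniform and noise-free UTA setting with $K<n$, the worst perfect fit approaches even this enclosure with exponent $1/K$ only. Keeping choices among three or more alternatives grouped, on at least three criteria, recovers the DMs themselves with exponent 1.

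Two questions remain open. The first is whether Proposition 4.1 has a version with constants independent of $n$ and $L$, as Theorem 3.1 does. The second is what the PLS objective selects when comparisons are reversed at random, a case that our sampling results do not cover.

## References

[1] Aubin, J.P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research **1**(3), 225–245 (1976)

[2] Auriau, V., Belahcène, K., Malherbe, E., Mousseau, V.: Learning multiple multicriteria additive models from heterogeneous preferences. In: Algorithmic Decision Theory (2024)

[3] Auriau, V., Belahcène, K., Malherbe, E., Mousseau, V., Pirlot, M.: Identifying two piecewise linear additive value functions from anonymous preference information. arXiv:2602.20638 (2026)

[4] Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. Journal of Computer and System Sciences **74**(1), 97–114 (2008)

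[5] Banakh, T., Jabłońska, E., Jabłoński, W.: The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$. arXiv:1805.01997 (2018)

[6] Bi, Y., Tang, A.: Refined Shapley-Folkman lemma and its application in duality gap estimation. arXiv:1610.05416 (2016)

[7] Blackorby, C., Donaldson, D., Weymark, J.A.: Harsanyi's social aggregation theorem for state-contingent alternatives. Journal of Mathematical Economics **32**(3), 365–387 (1999)

[8] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik-Chervonenkis dimension. Journal of the ACM **36**(4), 929–965 (1989)

[9] Chierichetti, F., Kumar, R., Tomkins, A.: Learning a mixture of two multinomial logits. In: International Conference on Machine Learning (2018)

[10] Dubra, J., Maccheroni, F., Ok, E.A.: Expected utility theory without the completeness axiom. Journal of Economic Theory **115**(1), 118–133 (2004)

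[11] Harsanyi, J.C.: Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. Journal of Political Economy **63**(4), 309–321 (1955)

[12] Jacquet-Lagrèze, E., Siskos, J.: Assessing a set of additive utility functions for multicriteria decision-making, the UTA method. European Journal of Operational Research **10**(2), 151–164 (1982)

[13] Krantz, D.H., Luce, R.D., Suppes, P., Tversky, A.: Foundations of Measurement, vol. 1. Academic Press (1971)

[14] Lehrer, E., Teper, R.: Justifiable preferences. Journal of Economic Theory **146**(2), 762–774 (2011)

[15] Mongin, P.: Consistent Bayesian aggregation. Journal of Economic Theory **66**(2), 313–351 (1995)

[16] Mongin, P., Pivato, M.: Ranking multidimensional alternatives and uncertain prospects. Journal of Economic Theory **157**, 146–171 (2015)

[17] Nascimento, L.: On the stability of utilitarian aggregation. arXiv:2504.17061 (2025)

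[18] Nash, J.: Non-cooperative games. Annals of Mathematics **54**(2), 286–295 (1951)

[19] Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. Bulletin of the American Mathematical Society **71**, 619–622 (1965)

[20] Rado, R.: A theorem on independence relations. Quarterly Journal of Mathematics **13**, 83–89 (1942)

[21] Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**(1), 25–38 (1969)

[22] Udell, M., Boyd, S.: Bounding duality gap for separable problems with linear constraints. Computational Optimization and Applications **64**(2), 355–378 (2016)
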